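Claude

*Autonomous unpublished manuscript*

*Research article*

# Convergence rates without continuity for monotone equations generated by almost every signal

**Abstract:** Conjugate gradient projection algorithms converge for continuous monotone equations, but no algorithm has a residual rate on that class. We show that only exceptional signals are responsible. Let $F:\mathbb R^n\to\mathbb R^n$ be any monotone map, continuous or not, let $C$ be a compact convex set with nonempty interior, and consider $F(x)=F(x_*)$ for a signal $x_*\in C$. (1) For almost every signal, a safeguarded conjugate gradient projection algorithm has best residual $O(N^{-1/2}\log^2N)$ after $N$ iterations. (2) For almost every signal, a cutting-plane algorithm with $N$ evaluations has best residual $O(e^{-N/(10n)})$. (3) For a signal drawn uniformly from a ball well inside $C$, both algorithms satisfy finite bounds with any prescribed probability less than one. The constants are polynomial in $n$ and depend on $F$ only through $\sup_C\|F\|$. The proofs rest on a structural theorem: for most signals, $F$ satisfies a Lipschitz inequality, up to a small additive error, on all accuracy certificates at once.

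**Keywords:** monotone equations; conjugate gradient method; evaluation complexity; smoothed analysis; signal recovery

---

## 1. Introduction

### 1.1. Background

We consider the problem of finding $x\in C$ such that

$$F(x)=b,\tag{1.1}$$

where $C\subset\mathbb R^n$ is compact and convex with nonempty interior, and $F$ is monotone:

$$(F(x)-F(y))^T(x-y)\ge0\quad\text{for all }x,y\in\mathbb R^n.\tag{1.2}$$

The data are $b=F(x_*)$ for an unknown *signal* $x_*\in C$. We write $g=F-b$ and measure accuracy by the residual $\|g(x)\|$. For example, recovery from measurements $\varphi(Ax_*)$, with a nondecreasing quantizer $\varphi$ applied componentwise, leads to $F(x)=A^T\varphi(Ax)$. Nonsmooth saddle-point problems give examples that are not gradients.

Solodov and Svaiter [1] solved monotone equations by projecting onto separating hyperplanes. Cheng [2] and Yin et al. [3], among many others, combined this technique with conjugate gradient directions. Xia and Wang [4] proposed a modified Rivaie–Mohd–Ismail–Leong (RMIL) direction and applied it to signal recovery. They proved global convergence for continuous $F$ without a Lipschitz condition, but gave no rate.

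Known residual rates require quantitative smoothness. For Lipschitz maps, Monteiro and Svaiter [5] obtained $O(N^{-1/2})$ for extragradient-type methods, and anchoring improves this to $O(N^{-1})$ [6,7]. Recently, Rudomanov et al. [8] treated $(L_0,L_1)$-Lipschitz maps. Without continuity, the accuracy certificates of Nemirovski et al. [9] and the enlargements of Burachik et al. [10] control gap functions or averages of residuals. They do not give a point whose own residual is small.

In the worst case this cannot be repaired. Even for bounded continuous maps on the line, no finite number of evaluations guarantees a small residual (Example 1). We ask instead what Lipschitz continuity is needed for when the map is arbitrary but the signal is typical.

### 1.2. Random signals and main results

In the spirit of smoothed analysis [11], fix $F$ and draw $x_*$ uniformly from an unknown ball of radius $r_0$ whose concentric double lies in $C$. Let $D$ be the diameter of $C$, let $\|F\|\le M$ on $C$, and put

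$$\Gamma=n^{16}(D/r_0)^5M.\tag{1.3}$$

For each $N$ and $p$, with probability at least $1-p$, we obtain the following residuals at feasible points.

- A conjugate gradient projection algorithm with $O(n)$ memory reaches $O(\Gamma p^{-1}N^{-1/2})$ in $O(N)$ evaluations (Theorem 2).
- A cutting-plane algorithm reaches $O(\Gamma p^{-1}e^{-N/(9n)})$ in $N$ evaluations (Theorem 3).

The first exponent is the one obtained in [5] for Lipschitz maps. The second bound gives residual $\epsilon<M$ in $O\big(n\log\frac{nDM}{r_0p\epsilon}\big)$ evaluations. To our knowledge, these are the first residual bounds for general monotone maps that involve no modulus of continuity. They concern the residual rather than the distance to $x_*$. They say nothing about null sets of signals, such as exactly sparse vectors.

Mignot [12] proved that $F$ is differentiable at almost every signal. For gradient maps, a Lipschitz bound at the signal already controls the residual; see Goujaud et al. [13]. For general monotone maps this argument fails, because an algorithm may approach approximate solutions far from the signal, at which $F$ jumps (Example 2).

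Theorem 1 excludes this for most signals. We construct a center $m(b)$ of the set of approximate solutions that depends monotonically on $b$. We then show that the maps $x_*\mapsto(1-s)x_*+s\,m(F(x_*))$ cannot all compress volume. Hence the segment from the signal to the center usually meets a point where $F$ oscillates little, and that point controls every certificate.

Several tools are borrowed. Lemma 1 is the transportation formula of [10], and Lemma 2(1) is a form of the variation bound of Alberti and Ambrosio [14]. The center is modeled on Gaussian variational approximation with a Cholesky factor [15]. The polynomial dependence of volume on $s$ is the device used by Milnor [16]. Larman [17] and Caravenna and Daneri [18] studied related volume questions for faces of convex sets and functions.

## 2. Search direction properties and algorithm framework

Write $g_k=g(x_k)$. We allow any directions with the sufficient descent and trust region properties

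$$g_k^Td_k\le-P_1\|g_k\|^2,\qquad\|d_k\|\le P_2\|g_k\|,\qquad0<P_1\le P_2.\tag{2.1}$$

An example is the direction of [4], given by $d_0=-g_0$, $d_k=-g_k+\beta_kd_{k-1}$ and

$$\beta_k=\frac{\min\{|g_k^T(g_k-g_{k-1})|,\|g_k\|^2\}}{\mu(\|g_k\|^2+\|d_{k-1}\|^2)+\|d_{k-1}\|^2},\qquad\mu>1.$$

Here $0\le\beta_k\|d_{k-1}\|\le\|g_k\|/(2\mu)$, so (2.1) holds with $P_1=1-\frac1{2\mu}$ and $P_2=1+\frac1{2\mu}$.

Fix $0<\sigma\le P_1/(2P_2)$ and put $u_k=d_k/\|d_k\|$, so that $-g_k^Tu_k\ge2\sigma\|g_k\|$. The line search accepts $w=x_k+tu_k$ if

$$-g(w)^Tu_k\ge\sigma G,\qquad G=\max\{\|g_k\|,\|g(w)\|\}.\tag{2.2}$$

Since $2\sigma\le1$ and $\|g_k\|\ge G-\|g(w)-g_k\|$, we have $-g(w)^Tu_k\ge2\sigma G-2\|g(w)-g_k\|$. A rejected point therefore satisfies

$$\|g(w)-g_k\|>\sigma G/2.\tag{2.3}$$

Unlimited backtracking can stall near a jump of $F$. We stop it at a prescribed length and then take a safeguard step. Below, $P_C$ is the Euclidean projection onto $C$.

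---

**Algorithm 1** (safeguarded conjugate gradient projection)

1. Choose $x_0\in C$ and $\gamma\in(0,2)$. Put $q=\gamma(2-\gamma)\sigma^2$, $\xi=2D/\sqrt q$ and $k=0$.
2. Stop if $g_k=0$. Otherwise choose $d_k$ satisfying (2.1), and put $\ell_k=\xi/\sqrt{k+1}$.
3. Test (2.2) on a finite list of lengths $t\in[\ell_k,\xi]$ that ends with $\ell_k$.
4. (*Projection step.*) If a point $w_k$ is accepted, set
$$x_{k+1}=P_C[x_k-\gamma\theta_kg(w_k)],\qquad\theta_k=\frac{g(w_k)^T(x_k-w_k)}{\|g(w_k)\|^2}.$$
5. (*Safeguard step.*) Otherwise put $w_k=x_k+\ell_ku_k$ and set
$$x_{k+1}=P_C[x_k-h_k(g_k+g(w_k))],\qquad h_k=\frac{\ell_k}{2\max\{\|g_k\|,\|g(w_k)\|\}}.$$
6. Increase $k$ by one and return to step 2.

---

If the list consists of $\ell_k$ alone, an iteration costs two evaluations. The second algorithm uses more memory and arithmetic. It is the classical center-of-gravity method [19], applied to a regularized map.

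---

**Algorithm 2** (regularized cutting planes with budget $N$)

1. Put $\vartheta=e^{-N/(9n)}$, $\eta=\vartheta^2M/D$ and $C_0=C$.
2. For $k=0,\dots,N-1$, let $x_k$ be the centroid of $C_k$, and put $\hat g_k=g_k+\eta(x_k-x_0)$. If $\hat g_k=0$, go to step 3. Otherwise set
$$C_{k+1}=\{y\in C_k:\hat g_k^T(y-x_k)\le0\}.$$
3. Return an iterate of least residual.

---

## 3. Convergence analysis

**Assumption S:**

(S1) $F:\mathbb R^n\to\mathbb R^n$ is monotone.

(S2) $C$ is compact and convex, has diameter $D$, and contains the closed ball $B(a,2r_0)$. The number $M>0$ bounds $\|F\|$ on $C$.

(S3) $b=F(x_*)$ with $x_*\in B(a,r_0)$.

By (S1), $F$ is locally bounded [20, Chapter 21] and differentiable almost everywhere [12]. In particular, it is measurable and $M$ exists.

Both algorithms commute with translation of $x$ and with positive scaling of $x$ and $F$. In Lemmas 1–4, Theorem 1 and all proofs of this section, we therefore normalize

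$$a=0,\qquad r_0=1,\qquad M=1.$$

We write $B_t=B(0,t)$, $|E|$ for outer Lebesgue measure, and $[z]$ for the unit mass at $z$. All measures below are finite, nonnegative and compactly supported. Each is the sum of an absolutely continuous part and finitely many atoms. For such a measure $\pi$, define

$$V(\pi)=\frac12\iint(F(z)-F(z'))^T(z-z')\,d\pi(z)\,d\pi(z').$$

If $\pi$ is a probability measure, $\bar z_\pi$ and $\bar F_\pi$ denote the means of $z$ and $F(z)$.

**Lemma 1.** *If $\pi'\le\pi$, then $0\le V(\pi')\le V(\pi)$. For all $y,v\in\mathbb R^n$,*

$$V(\pi)=\pi(\mathbb R^n)\int(F(z)-v)^T(z-y)\,d\pi-\Big(\int(F(z)-v)\,d\pi\Big)^T\int(z-y)\,d\pi.\tag{3.1}$$

*If $\pi$ is a probability measure, then for all $y$,*

$$(F(y)-\bar F_\pi)^T(y-\bar z_\pi)\ge-V(\pi).\tag{3.2}$$

*Proof.* The integrand defining $V$ is nonnegative, and expanding it gives (3.1). Taking $v=F(y)$ in (3.1) and using (1.2) gives (3.2). □

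**Lemma 2.** *Let $0<r\le1/(4n)$ and $\omega(y)=\max_{i,\pm}\|F(y\pm re_i)-F(y)\|$. The following conclusions hold:*

(1) $\int_{B_{1+1/(2n)}}\omega\le15n^2r|B_1|$.

(2) *If $\pi$ is a probability measure with $\|\bar z_\pi-y\|\le r/(2\sqrt n)$, then*
$$\|\bar F_\pi-F(y)\|\le3\sqrt n\,\big(\omega(y)+V(\pi)/r\big).$$

*Proof.* (1) Let $\tilde F$ be a mollification of $F$ at a radius below $1/4$, and let $J$ be its Jacobian. Then $\tilde F$ is monotone, and it is bounded by $1$ on $B'=B_{1+3/(4n)}$. The map $x\mapsto x+\tilde F(x)/n$ is injective and sends $B'$ into $B_{1+7/(4n)}$.

Monotonicity gives $\|(I+J/n)v\|^2\ge\|v\|^2+\|Jv\|^2/n^2$. Thus all singular values of $I+J/n$ are at least $1$, and the largest is at least $\|J\|/n$. Consequently,

$$\int_{B'}\|J\|\le n\int_{B'}|\det(I+J/n)|\le e^2n|B_1|.$$

By integration along segments, each of the $2n$ functions $\|\tilde F(y\pm re_i)-\tilde F(y)\|$ has integral at most $e^2nr|B_1|$ over $B_{1+1/(2n)}$. Let the mollification radius tend to zero and sum these bounds.

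(2) Put $u=\bar F_\pi-F(y)$. Choose $z=y\pm re_i$ with $u^T(z-y)\ge r\|u\|/\sqrt n$. Applying (3.2) at $z$ gives

$$\frac{r\|u\|}{2\sqrt n}\le u^T(z-\bar z_\pi)\le V(\pi)+(F(z)-F(y))^T(z-\bar z_\pi)\le V(\pi)+\frac32r\,\omega(y).\qquad\square$$

We next construct the center. Let $\zeta$ be uniform on $B_{\sqrt{n+2}}$, so that $\mathbb E\zeta=0$ and $\mathbb E\zeta\zeta^T=I$.

**Lemma 3.** *Let $\delta>0$. To every $b\in\mathbb R^n$ one can assign a point $m=m(b)$ and a nonsingular matrix $U=U(b)$ with the following properties. Here $\nu$ is the law of $m+U\zeta$, and $H(z)=F(z)-b+\delta z$.*

(1) $(b-b')^T(m(b)-m(b'))\ge\delta\|m(b)-m(b')\|^2$ *for all $b,b'$.*

(2) *If $b=F(x_*)$ with $x_*\in B_1$, then*
$$\|m\|\le1+\frac1n,\qquad\int g\,d\nu=-\delta m,\qquad\int g(z)^T(z-x_*)\,d\nu\le2\delta.$$

(3) *If $H(z)^T(z-y)\ge-\Delta$ for all $z$, then*
$$\|U^{-1}(y-m)\|\le2n\sqrt{n+2}\,(3n+n^2\Delta/\delta).$$

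*Proof.* Put $\kappa=\delta/n^2$. Let $\Omega$ be the set of pairs $(m,U)$ with $U$ upper triangular and all $U_{ii}>0$. Let $\Pi$ denote orthogonal projection onto the upper triangular matrices. Define

$$Q=\mathbb E[H(m+U\zeta)\zeta^T],\qquad\mathcal A(m,U)=\big(\mathbb EH(m+U\zeta),\ \Pi Q-\kappa\operatorname{diag}(1/U_{ii})\big).$$

Since $F$ is locally bounded and continuous almost everywhere, $\mathcal A$ is continuous on $\Omega$. With $z=m+U\zeta$ and $z'=m'+U'\zeta$,

$$\begin{aligned}\langle\mathcal A(m,U)-\mathcal A(m',U'),(m-m',U-U')\rangle&\ge\mathbb E(H(z)-H(z'))^T(z-z')\\&\ge\delta\big(\|m-m'\|^2+\|U-U'\|_F^2\big).\end{aligned}\tag{3.3}$$

A continuous strongly monotone variational inequality on a nonempty closed convex set has a solution [21, Theorem 2.3.3]. Apply this on $\{(m,U)\in\Omega:U_{ii}\ge t\text{ for all }i\}$, where $0<t<1$. By (3.3), the solution lies within $\|\mathcal A(0,I)\|/\delta$ of $(0,I)$, so $Q$ is bounded independently of $t$. The variational inequality also gives $Q_{ii}\ge\kappa/U_{ii}$. Hence the constraints are inactive for small $t$, and $\mathcal A$ has a zero. This zero is unique by (3.3), and we take it as $(m(b),U(b))$.

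(1) The map $\mathcal A$ depends on $b$ only through the additive term $(-b,0)$, so the claim follows from (3.3).

(2) Define the monotone map $h(\zeta)=U^TH(m+U\zeta)$, and put $T=\mathbb E[h\zeta^T]=U^TQ$. The equation $\mathcal A=0$ implies that $\mathbb Eh=0$ and that $T$ is lower triangular with all diagonal entries equal to $\kappa$. Therefore $\int g\,d\nu=-\delta m$, and

$$\frac\delta n=\operatorname{tr}T=\int H(z)^T(z-x_*)\,d\nu\ge\int g(z)^T(z-x_*)\,d\nu+\delta(\|m\|^2-\|m\|).$$

The last integral is nonnegative, which gives $\|m\|\le1+1/n$. The remaining bound follows from $\|m\|^2-\|m\|\ge-1/4$.

(3) For a unit vector $w$, the reflection $\zeta'=\zeta-2(w^T\zeta)w$ has the same law as $\zeta$. Hence

$$4w^TTw=\mathbb E(h(\zeta)-h(\zeta'))^T(\zeta-\zeta')\ge0.$$

It follows that $T^{-1}+T^{-T}$ is positive semidefinite, with diagonal entries $2/\kappa$. Since $T^{-1}$ is triangular, its entries are at most $2/\kappa$ in absolute value. Thus $\|T^{-1}\|\le2n/\kappa$.

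Put $v=U^{-1}(y-m)$ and

$$X_0=h(\zeta)^T\zeta+n\kappa,\qquad X_1=h(\zeta)^T(\zeta-v)+\Delta.$$

The variable $X_0$ is the mean of $(h(\zeta)-h(\zeta''))^T(\zeta-\zeta'')$ over an independent copy $\zeta''$, so $X_0\ge0$. By hypothesis, $X_1\ge0$. Their means are $2n\kappa$ and $n\kappa+\Delta$. Therefore

$$\|T^Tv\|=\|\mathbb E[\zeta(X_0-X_1)]\|\le\sqrt{n+2}\,(3n\kappa+\Delta).$$

Together with the bound on $T^{-1}$, this proves (3). □

**Lemma 4.** *Let $m:\mathbb R^n\to\mathbb R^n$ be any map satisfying Lemma 3(1) for some $\delta>0$, and put*
$$\Psi_s(x)=(1-s)x+s\,m(F(x)).$$
*Let $s_0,\dots,s_n\in(0,1)$ be distinct, and let $l_j$ be the value at $0$ of the $j$th Lagrange basis polynomial for these nodes. Then every measurable set $E$ satisfies*

$$|E|\le\sum_{j=0}^n|l_j|\,|\Psi_{s_j}(E)|.\tag{3.4}$$

*There are nodes in $[1/(32n^2),1/2]$ for which $\sum_j|l_j|\le2$.*

*Proof.* Suppose that $0<s<1$ and $\Psi_s(x)=\Psi_s(x')$. Put $b=F(x)$ and $b'=F(x')$. Then

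$$0\le(1-s)(b-b')^T(x-x')=-s(b-b')^T(m(b)-m(b'))\le-s\delta\|m(b)-m(b')\|^2.$$

Thus $m(b)=m(b')$, and so $x=x'$. Hence $\Psi_s$ is injective.

The map $m$ is Lipschitz. Therefore $\Phi=m\circ F$ has a finite pointwise Lipschitz constant almost everywhere, and Stepanov's theorem [22, 3.1.9] shows that it is differentiable almost everywhere. At a point of differentiability, put

$$p_x(s)=\det((1-s)I+s\Phi'(x)).$$

This polynomial has degree at most $n$, so $1=p_x(0)=\sum_jl_jp_x(s_j)$. The area formula for an injective map, applied on its set of differentiability [22, 3.1.8 and 3.2.5], gives

$$\int_E|p_x(s_j)|\,dx\le|\Psi_{s_j}(E)|.$$

These two facts prove (3.4).

For the last claim, take the extremal points of the Chebyshev polynomial $\mathcal T_n$, transferred to $[1/(32n^2),1/2]$. The signs of the $l_j$ alternate. With $t=1/(4n)$, we obtain

$$\sum_j|l_j|=\mathcal T_n\Big(\frac{1+t^2}{1-t^2}\Big)\le\Big(\frac{1+t}{1-t}\Big)^n\le e^{2/3}<2.\qquad\square$$

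Adapting the terminology of [9], we call a finite family $(\lambda_i,z_i)$ a *$\delta$-certificate* if $\lambda_i\ge0$, $\sum_i\lambda_i\le1$ and

$$\sum_i\lambda_i\,g(z_i)^T(z_i-y)\le\delta\quad\text{for all }y\in B_2.\tag{3.5}$$

**Theorem 1.** *Let $F:\mathbb R^n\to\mathbb R^n$ be monotone with $\|F\|\le1$ on $B_2$. Let $R\ge2$ and $\delta,p\in(0,1]$. Put $K=c_1n^{15}R^4/p$, where $c_1\ge1$ is a suitable absolute constant.*

*There is a measurable set $E\subset B_1$ with $|E|\le p|B_1|$ such that, for every signal $x_*\in B_1\setminus E$ and every $\delta$-certificate with points in $B_R$,*

$$\Big\|\sum_i\alpha_iF(z_i)\Big\|\le K\Big\|\sum_i\alpha_iz_i\Big\|+\sqrt{K\delta}\tag{3.6}$$

*whenever $|\alpha_i|\le\lambda_i$ and $\sum_i\alpha_i=0$.*

*Proof.* **Step 1: the exceptional set.** Put $L=30n^2/p$ and $r=\sqrt{\delta/L}$, so that $r\le1/(4n)$. By Lemma 2(1), the set $\{y\in B_{1+1/(2n)}:\omega(y)>Lr\}$ lies in a Borel set $\mathcal B$ with $|\mathcal B|\le p|B_1|/2$.

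Take $m$ from Lemma 3 and the Chebyshev nodes from Lemma 4. Define

$$E=\{x\in B_1:\Psi_{s_j}(x)\in\mathcal B\text{ for all }j\}.$$

Then $|E|\le p|B_1|$ by (3.4). Fix $x_*\in B_1\setminus E$. By Lemma 3(2), all the points $\Psi_{s_j}(x_*)$ lie in $B_{1+1/(2n)}$. Hence there is $s\in[1/(32n^2),1/2]$ such that

$$y_*=(1-s)x_*+s\,m(b)\quad\text{satisfies}\quad\omega(y_*)\le Lr.\tag{3.7}$$

**Step 2: comparison of a certificate with the center.** Add the point $x_*$ to the certificate, with weight $1-\sum_i\lambda_i$ and coefficient $\alpha=0$. Since $g(x_*)=0$, we may thus assume that $\lambda=\sum_i\lambda_i[z_i]$ is a probability measure.

Write $\bar z=\bar z_\lambda$ and $\bar g=\bar F_\lambda-b$. Applying (3.5) to all $y\in B(x_*,1)$ and using monotonicity gives

$$0\le\int g(z)^T(z-x_*)\,d\lambda\le\delta,\qquad\|\bar g\|\le\delta.\tag{3.8}$$

By (3.1), $V(\lambda)\le\delta+\delta(R+1)\le R^2\delta$. For every $z$, (3.2) now yields

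$$H(z)^T(z-\bar z)\ge-R^2\delta+(\bar g+\delta\bar z)^T(z-\bar z)+\delta\|z-\bar z\|^2\ge-2R^2\delta.$$

Put $v=U^{-1}(\bar z-m)$. By Lemma 3(3), $\|v\|\le6n^3R^2\sqrt{n+2}$. Thus $\tau|\zeta^Tv|\le1$ for $\tau=1/(18n^4R^2)$.

Let $\nu'$ be the law of $m+U\zeta$ after reweighting $\zeta$ by the density $1-\tau\zeta^Tv$. Then $\nu'$ is a probability measure, $\nu'\le2\nu$, and the mean of $\nu'$ is $m-\tau(\bar z-m)$.

**Step 3: transfer to $y_*$.** For $0\le t\le1$, define the probability measure

$$\pi_t=(1-s)[x_*]+\frac s{1+\tau}\Big(\nu'+\tau\sum_i(\lambda_i+t\alpha_i)[z_i]\Big).$$

Put $\chi=s\tau/(1+\tau)$, so that $\chi\ge1/(1152n^6R^2)$. Then

$$\bar z_{\pi_t}=y_*+\chi t\sum_i\alpha_iz_i,\qquad\bar F_{\pi_t}=\bar F_{\pi_0}+\chi t\sum_i\alpha_iF(z_i).$$

Moreover, $\pi_t\le\pi:=[x_*]+\nu+\tau\lambda$. The mass of $\pi$ is at most $3$. By Lemma 3(2) and (3.8),

$$\int g(z)^T(z-x_*)\,d\pi\le3\delta,\qquad\Big\|\int g\,d\pi\Big\|\le3\delta,\qquad\Big\|\int(z-x_*)\,d\pi\Big\|\le4.$$

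Lemma 1 therefore gives $V(\pi_t)\le21\delta$.

Choose the largest $t\le1$ with $\chi t\|\sum_i\alpha_iz_i\|\le r/(2\sqrt n)$. Apply Lemma 2(2) at $y_*$ to both $\pi_0$ and $\pi_t$. By (3.7) and $\delta/r=Lr$,

$$\chi t\Big\|\sum_i\alpha_iF(z_i)\Big\|\le132\sqrt n\,Lr.$$

Considering the cases $t<1$ and $t=1$, we conclude that

$$\Big\|\sum_i\alpha_iF(z_i)\Big\|\le264\,nL\Big\|\sum_i\alpha_iz_i\Big\|+\frac{132}{\chi}\sqrt{nL\delta}.$$

This implies (3.6). □

To apply the theorem, we use an elementary fact. For any finitely many $v_k\in\mathbb R^n$, there are signs $\varsigma_k\in\{-1,1\}$ with

$$\Big\|\sum_k\varsigma_kv_k\Big\|\ge\frac1{\sqrt{2n}}\sum_k\|v_k\|.\tag{3.9}$$

Indeed, a uniformly random unit vector $u$ satisfies $\mathbb E|u^Tv_k|\ge\|v_k\|/\sqrt{2n}$. Choose $u$ for which $\sum_k|u^Tv_k|$ is at least its mean, and let $\varsigma_k$ be the sign of $u^Tv_k$.

**Theorem 2.** *Let Assumption S hold, and let $\Gamma$ be given by (1.3). For every integer $N\ge1$ and every $p\in(0,1]$, all signals in $B(a,r_0)$ outside a set of relative volume at most $p$ have the following property. Every run of Algorithm 1 satisfies*

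$$\min_{k<2N}\|F(x_k)-b\|\le\frac{c_2\Gamma}{p\sqrt N},\tag{3.10}$$

*where $c_2$ depends only on $\sigma$ and $\gamma$. Moreover, for almost every signal in $C$,*

$$\min_{k\le N}\|F(x_k)-b\|=O(N^{-1/2}\log^2N),$$

*with an implied constant that may depend on the problem and the signal.*

*Proof.* Take $K$ from Theorem 1 with $R=D+\xi$, and put

$$\ell=\xi/\sqrt N,\qquad A=801/(\sigma q^{3/2}),\qquad\epsilon=A^2nK\ell.$$

It suffices to find an iterate with residual at most $\epsilon$. Since $\|g\|\le2$ on $C$, we may assume that $\epsilon\le2$. Then $\delta:=\ell\epsilon\le1$. Let $x_*$ lie outside the set $E$ of Theorem 1 for this $\delta$. Suppose, for a contradiction, that $\|g_k\|>\epsilon$ for all $k<2N$.

Let $y\in C$. For a projection step, put $\varrho_k=\theta_k\|g(w_k)\|$. By (2.2), $\varrho_k\ge\sigma\ell_k$ and $\|g(w_k)\|\ge\sigma\epsilon$. Nonexpansiveness of $P_C$ gives

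$$\|x_{k+1}-y\|^2\le\|x_k-y\|^2-2\gamma\theta_kg(w_k)^T(w_k-y)-\gamma(2-\gamma)\varrho_k^2.$$

For a safeguard step, it gives

$$\|x_{k+1}-y\|^2\le\|x_k-y\|^2-2h_k\big[g_k^T(x_k-y)+g(w_k)^T(w_k-y)\big]+2\ell_k^2.$$

Consider the steps $N\le k<2N$, for which $\ell^2/2\le\ell_k^2\le\ell^2$. Let $N_0$ of them be safeguard steps. Give $w_k$ the weight $\gamma\theta_k$ in a projection step, and give each of $x_k,w_k$ the weight $h_k$ in a safeguard step. Denote the resulting family by $(\lambda_i',z_i)$. Summing the inequalities and using $D^2=qN\ell^2/4$, we get

$$2\sum_i\lambda_i'g(z_i)^T(z_i-y)+\gamma(2-\gamma)\sum\varrho_k^2\le(qN/4+2N_0)\ell^2\le3N\ell^2.\tag{3.11}$$

At $y=x_*$ the first sum is nonnegative. Hence $q(N-N_0)/2\le qN/4+2N_0$, which gives

$$N_0\ge qN/10.$$

The same choice of $y$ and the Cauchy–Schwarz inequality give

$$\sum_i\lambda_i'\le\frac2{\sigma\epsilon}\sum\varrho_k+\frac{N\ell}\epsilon\le W:=\frac{5N\ell}{\sqrt q\,\epsilon}.$$

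By (3.11), the family $(\lambda_i'/W,z_i)$ is a $\delta$-certificate. Its points lie in $B_R$.

By (2.3), each safeguard step satisfies $h_k\|g(w_k)-g_k\|\ge\sigma\ell/(4\sqrt2)$. Choose signs by (3.9) for the vectors $h_k(g(w_k)-g_k)$. Give $w_k$ the coefficient $\varsigma_kh_k/W$, give $x_k$ the opposite coefficient, and give the points from projection steps the coefficient $0$. Then $\|\sum_i\alpha_iz_i\|\le\ell$, and (3.6) yields

$$\frac{\sigma q^{3/2}\epsilon}{400\sqrt n}\le K\ell+\sqrt{K\ell\epsilon}\le2A\sqrt n\,K\ell.$$

The left side equals $\frac{801}{400}A\sqrt n\,K\ell$. This contradiction proves (3.10).

Finally, countably many balls admissible in (S2) and (S3) cover the interior of $C$, and the boundary of $C$ is a null set. On each ball, apply (3.10) with $N=2^j$ and $p=j^{-2}$, and use the Borel–Cantelli lemma. □

**Theorem 3.** *Let Assumption S hold. For every integer $N\ge1$ and every $p\in(0,1]$, Algorithm 2 satisfies*

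$$\min_{k<N}\|F(x_k)-b\|\le\frac{c_3\Gamma}p\,e^{-N/(9n)}\tag{3.12}$$

*for all signals in $B(a,r_0)$ outside a set of relative volume at most $p$. Here $c_3$ is an absolute constant. For almost every signal in $C$, the residual returned with budget $N$ is $O(e^{-N/(10n)})$, with a constant that may depend on the problem and the signal. These conclusions also hold if $F$ is defined only on $C$ and is monotone and bounded there.*

*Proof.* If some $\hat g_k=0$, then $\|g_k\|\le\vartheta^2$ and we are done. Otherwise we use Grünbaum's theorem [23]: a cut through the centroid of a convex body retains at most the fraction $1-1/e$ of its volume. It gives $|C_N|<\vartheta^{4n}|C|$.

For every $y\in C$, some point of $y+\vartheta^4(C-y)$ has therefore been cut off. Since $\|\hat g_k\|\le3$, it follows that $\min_k\hat g_k^T(x_k-y)\le3\vartheta^4D$. By the minimax theorem, there are probability weights $\lambda_k$ with

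$$\sum_k\lambda_k\hat g_k^T(x_k-y)\le3\vartheta^4D\quad\text{for all }y\in C.\tag{3.13}$$

Thus $(\lambda_k,x_k)$ is a $\delta$-certificate with $\delta=4\vartheta^2D$. If $\delta>1$, then (3.12) is trivial. Otherwise let $x_*$ lie outside the set $E$ of Theorem 1 with $R=D$.

Let bars denote means with the weights $\lambda_k$. Monotonicity gives $\sum_k\lambda_kg_k^T(x_k-\bar x)\ge0$. Taking $y=\bar x$ in (3.13), we obtain

$$\sum_k\lambda_k\|x_k-\bar x\|^2\le3\vartheta^2D^2.$$

Choose signs by (3.9) for the vectors $\lambda_k(g_k-\bar g)$, and put $\alpha_k=\lambda_k(\varsigma_k-\bar\varsigma)/2$. These coefficients are admissible in (3.6), and

$$\sum_k\alpha_kF(x_k)=\frac12\sum_k\varsigma_k\lambda_k(g_k-\bar g),\qquad\Big\|\sum_k\alpha_kx_k\Big\|\le\vartheta D.$$

By (3.6), (3.8) and (3.9),

$$\min_k\|g_k\|\le\|\bar g\|+\sum_k\lambda_k\|g_k-\bar g\|\le\delta+2\sqrt{2n}\,\big(K\vartheta D+\sqrt{K\delta}\big).$$

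This proves (3.12). The almost-everywhere statement follows as in Theorem 2, with $p=N^{-2}$.

A bounded monotone map on $C$ has a maximal monotone extension with bounded range, and such an extension has full domain [20, Chapter 21]. Choose a selection of it that agrees with $F$ on $C$. Algorithm 2 evaluates only in $C$, so the last claim follows. □

## 4. Examples and complements

### 4.1. The role of the random signal

**Example 1** (randomizing $b$ does not help). Let $n=1$ and $C=[-2,2]$. Fix a deterministic algorithm and a budget $N$. For $t$ uniform in $[-\frac12,\frac12]$ and small $h>0$, put

$$F_t(x)=\max\{-1,\min\{1,(x-t)/h\}\}.$$

Fix $b\in[-\frac12,\frac12]$. As long as all answers are $\pm1$, the first $N$ queries lie in a set of fewer than $2^N$ points that does not depend on $t$. They therefore meet $(t-h,t+h)$ with probability at most $2^{N+1}h$.

By Fubini's theorem, for small $h$ there is a single continuous monotone map $F_t$ on which all $N$ residuals are at least $1/2$ for 99% of these $b$. Each of these equations is solvable, but the corresponding signals fill only an interval of length $h$.

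**Example 2** (a Lipschitz bound at the signal does not give Theorem 1). The function $\frac12(u+|v|)_+^2-\frac12u^2$ is concave in $u$ and convex in $v$. Hence

$$F(u,v)=\big(u-(u+|v|)_+,\ (u+|v|)_+\operatorname{sign}v\big)$$

is monotone. It satisfies $\|F(x)\|\le2\|x\|$.

For the signal $x_*=0$ and $0<t\le1/3$, the points $(1,\pm t)$ with weights $1/2$ form a $3t$-certificate, since $F(1,\pm t)=(-t,\pm(1+t))$. With coefficients $\pm1/2$, the left side of (3.6) is $1+t$, while the right side is $Kt+\sqrt{3Kt}$. No constant $K$ works as $t\to0$.

### 4.2. Sharpness of the evaluation bound

Finding an $\epsilon$-minimizer of a 1-Lipschitz convex function $f$ on $C=[-1,1]^n$ requires $\Omega(n\log(1/\epsilon))$ subgradient evaluations in the worst case [19,24].

Let $F$ be the oracle's subgradient where $f>\min_Cf+\epsilon$, and let $F=0$ elsewhere in $C$. This map is monotone, because it selects subgradients of $\max\{f,\min_Cf+\epsilon\}$. It vanishes on a ball of radius $\epsilon/D$ in $C$, and its norm exceeds $\epsilon/D$ wherever it is nonzero.

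With $r_0=\epsilon/(2D)$, a deterministic method that evaluates in $C$ therefore needs $\Omega(n\log(1/\epsilon))$ evaluations to reach residual $\epsilon/D$. For fixed $p<1$ and small $\epsilon\le1/n$, this matches Theorem 3. We do not prove a matching lower bound for fixed $r_0$.

### 4.3. The position of the signal among the solutions

Larman [17] proved that the relative boundaries of the faces of a convex body have zero surface measure. Caravenna and Daneri [18] recovered the corresponding statement for convex functions. Lemma 4 extends it from subdifferentials to monotone maps.

**Theorem 4.** *Let $F:\mathbb R^n\to\mathbb R^n$ be monotone, let $\hat F$ be a maximal monotone extension, and let $Z(b)$ be the closed convex set $\hat F^{-1}(b)$. Then almost every $x$ lies in the relative interior of $Z(F(x))$.*

*Proof.* For $y\in\mathbb R^n$, the maps $m_k(b)=(\hat F+I/k)^{-1}(b+y/k)$ satisfy Lemma 3(1) with $\delta=1/k$. They converge to $P_{Z(b)}[y]$ whenever $Z(b)\ne\emptyset$ [20, Chapter 23].

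A point $z$ of a closed convex set $Z$ is relatively interior exactly when $P_Z[z+h]+P_Z[z-h]=2z$ for all sufficiently small rational $h$. The sets used below are therefore measurable. Also, some rational $y$ projects into the relative interior of any given nonempty $Z$.

Suppose the theorem fails. Then there are a rational $y$ and a compact set $E$ of positive measure with the following property. Each $x\in E$ lies on the relative boundary of $Z(F(x))$, while $\Phi(x)=P_{Z(F(x))}[y]$ lies in its relative interior. By the theorems of Lusin and Egorov, we may assume that $\Phi$ is continuous on $E$ and that $m_k\circ F\to\Phi$ uniformly there.

For $0<s<1$, consider the compact sets

$$E_s=\{(1-s)x+s\Phi(x):x\in E\}.$$

Let $z\in E_s$ be a continuity point of $F$. Then $\hat F(z)$ is a singleton, so $z$ determines $F(x)$. The gauge of $Z(F(x))$ centered at $\Phi(x)$ equals $1-s$ at $z$, so $z$ also determines $s$.

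The sets $E_s$ are thus pairwise disjoint up to a null set, and all but countably many are null. Choose $n+1$ values $s_j$ with $|E_{s_j}|=0$, and apply (3.4) to $m_k$. By uniform convergence and compactness, its right side tends to zero as $k\to\infty$. Hence $|E|=0$, a contradiction. □

## 5. Conclusions

Convergence theorems for merely continuous monotone equations cannot have a worst-case residual rate. For almost every signal in a compact convex set with nonempty interior, however, monotonicity alone gives one. Any direction with the sufficient descent and trust region properties, used with the safeguarded line search, has best residual $O(N^{-1/2}\log^2N)$. A cutting-plane algorithm converges linearly.

The power of $n$ in (1.3) has not been optimized. It enters the evaluation count of Algorithm 2 only through a logarithm, but it makes the finite bound for Algorithm 1 impractical in high dimension. We claim no rate for the unmodified algorithm of [4]. It remains open whether a method with $O(n)$ memory can attain the accelerated rate $N^{-1}$ for almost every signal.
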